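\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\OPT}{OPT}

\title{Subquadratic Sinkhorn Scaling and Exact Transport\\ with Small Treewidth: A Precision Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport between two distributions on $n$ points is commonly computed by Sinkhorn scaling, whose cost is quadratic in $n$ and grows as the temperature falls. We study cost matrices $C=AA^\top$ where $A$ has treewidth $\tau$. Song and Zhou gave a fast approximation algorithm when such a $C$ is sparse, but in general it is dense.

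Suppose that $A$ has $b$-bit integer entries, with $b=\omega(\log\log n)$ and $b\le\log n$, and that the marginals have a polynomially bounded common denominator. If $\tau b=O(\log n)$, we compute in deterministic time $n^{2-\Omega(1)}$ both an exactly optimal plan and the Sinkhorn scaling at any inverse-polynomial temperature and accuracy. If $\tau b=\omega(\log n)$, neither is possible under the Orthogonal Vectors Hypothesis. The algorithm uses treewidth only through the sparsity of the rows of $A$. When $C$ is sparse, or when $A$ has two columns, it finds the scaling in almost linear time.
\end{abstract}

\tableofcontents

\section{Introduction}

Optimal transport (OT) asks for the cheapest way to move one probability distribution onto another. For distributions on $n$ points the prices form an $n\times n$ matrix $C$. In applications this matrix is usually implicit. Each point is a feature vector, and $C$ consists of inner products or squared distances. The input is then much shorter than $C$, and one hopes for a running time well below $n^2$.

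The most widely used method adds an entropy term with a temperature $\gamma$ and runs Sinkhorn's matrix scaling algorithm \cite{c13}. For bounded costs this gives additive error $\epsilon$ in time $\wt O(\epsilon^{-2}n^2)$ \cite{anr17,dgk18}. Flow algorithms solve OT exactly, and the scaling problem to high accuracy, in time $n^{2+o(1)}$ \cite{ckl22}. These algorithms read all of $C$.

Song and Zhou \cite{sz23} asked whether small treewidth breaks this barrier. For $C=AA^\top$ with $A$ of treewidth $\tau$, they write the Sinkhorn kernel as a sparse matrix plus a matrix of rank one and obtain time $\wt O(\epsilon^{-2}n\tau)$. Their analysis uses $\nnz(C)=O(n\tau)$, which is an additional restriction. A single all-ones column has treewidth $0$ and makes $C$ dense. More generally, every matrix with $\tau+1$ columns has treewidth at most $\tau$, so the class contains the quadratic Wasserstein distance in $\R^{\tau+1}$. This leaves the following question.
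\begin{center}
{\it For which treewidths can OT, exact or at low temperature, be solved in truly subquadratic time?}
\end{center}
For entries of $b$ bits, with $b=\omega(\log\log n)$ and $b\le \log n$, we show that the answer is governed by the product $\tau b$. Under the Orthogonal Vectors Hypothesis (OVH), the threshold is $\tau b=\Theta(\log n)$. Table~\ref{tab} compares the bounds.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|l|l|}\hline
{\bf References}&{\bf Condition}&{\bf Output}&{\bf Time}\\\hline
\cite{dgk18}&none&error $\epsilon$&$\epsilon^{-2}n^2$\\\hline
\cite{ckl22}&none&exact plan, scaling&$n^{2+o(1)}$\\\hline
\cite{sz23}&$\nnz(C)=O(n\tau)$&error $\epsilon$&$\epsilon^{-2}n\tau$\\\hline
Theorem~\ref{thm:linear}&$\nnz(C)=O(n\tau)$&scaling&$(n\tau)^{1+o(1)}$\\\hline
Corollary~\ref{cor}&$\tau b=O(\log n)$, $b=\omega(\log\log n)$&exact plan, scaling&$n^{2-\Omega(1)}$\\\hline
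\end{tabular}
\caption{Running times for $C=AA^\top$ with polynomially bounded data. ``Scaling'' means inverse-polynomial temperature and accuracy. The rows with $\epsilon$ take $\|C\|_\infty=1$ and omit logarithms.}
\label{tab}
\end{table}

\subsection{Our Results}

The \emph{scaling problem} is to compute the limit of Sinkhorn's algorithm at temperature $\gamma$ to accuracy $\epsilon_0$ (Definition~\ref{def:scaling}). All our algorithms are deterministic and work under Assumption~\ref{ass}. That is, arithmetic has unit cost, and $\|C\|_\infty$, $1/\gamma$, $1/\epsilon$, $1/\epsilon_0$ and the common denominator of the marginals are at most polynomial in $n$.

\begin{theorem}[Main result]\label{thm:main}
Let $C=AA^\top$, where every row of $A\in\R^{n\times d}$ has at most $k\ge1$ nonzero entries. If $A$ has treewidth $\tau$, one can take $k=\tau+1$. Define
\begin{align*}
T(W):=n^{2-\frac1{4\kappa+2}+o(1)}\cdot(\log n)^{O(k)},\qquad\text{where}\quad\kappa:=\frac{(k+2)\log(2+W)}{\log n}.
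\end{align*}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item The scaling problem can be solved in time $T(\|C\|_\infty/\gamma)$. A transport plan with additive error $\epsilon$ can be found in time $T(\|C\|_\infty/\epsilon)$.
\item If $A$ is an integer matrix, then in time $T(\|C\|_\infty)$ one can solve the scaling problem and find an exactly optimal plan.
\end{enumerate}
\end{theorem}

In part 2 the exponent does not depend on the temperature or the accuracy. The next theorem shows that the product of $k$ and the bit length is the right parameter.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume OVH. For every $\delta>0$ there is a constant $K$ with the following property. Let $b=b(n)$ be an integer with $1\le b\le\log n$, computable in time $O(n)$. Consider integer matrices $A$ with at most $(K\log n)/b$ columns and entries in $[-2^b,2^b]$, and marginals with common denominator at most $n$. No $O(n^{2-\delta})$-time algorithm computes the exact OT cost on all these instances. The same holds for the scaling problem with $\gamma=n^{-2}$ and $\epsilon_0=1$.
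\end{theorem}

\begin{corollary}[Threshold]\label{cor}
Let $b$ be as in Theorem~\ref{thm:lower}, with $b=\omega(\log\log n)$. Consider integer matrices $A$ with entries in $[-2^b,2^b]$ and treewidth at most $\tau=\tau(n)\ge1$, under Assumption~\ref{ass}. If $\tau b=O(\log n)$, then exact OT and the scaling problem take time $n^{2-\Omega(1)}$. If $\tau b=\omega(\log n)$, then under OVH neither does.
\end{corollary}
\begin{proof}
In the first case $k=\tau+1=o(\log n/\log\log n)$ and $\|C\|_\infty\le k4^b$. Hence $(\log n)^{O(k)}=n^{o(1)}$ and $\kappa=O(1)$. The second case contains the instances of Theorem~\ref{thm:lower} for all large $n$.
\end{proof}

For example, the algorithm is truly subquadratic for $100\sqrt{\log n}$ dense columns with $100\sqrt{\log n}$ bits per entry. We know of no earlier truly subquadratic bound in this regime. Two special cases are much faster.

\begin{theorem}[Almost linear cases]\label{thm:linear}
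Under Assumption~\ref{ass}, the scaling problem can be solved
\begin{enumerate}
\item in time $(n+\nnz(C))^{1+o(1)}$, for any matrix $C$ given by its nonzero entries;
\item in time $O(n^{1+\delta})$ for every fixed $\delta>0$, if $C=AA^\top$ and every row of $A$ has at most two nonzero entries.
\end{enumerate}
\end{theorem}

Part 1 removes the polynomial dependence on temperature and accuracy in the setting of \cite{sz23}. Part 2 covers the Gaussian kernel on arbitrary planar point sets. Indeed, take the points $x_i$ and $-y_j$ as the rows of $A$. Then $\|x_i-y_j\|^2$ and $2\ip{x_i}{-y_j}$ differ only by terms that the marginals fix.

\begin{remark}
For $b=O(\log\log n)$ the factor $(\log n)^{O(k)}$ keeps our upper bound from meeting the lower bound. The lower bound does not address constant additive error. Our algorithms call an almost-linear-time flow solver, and we do not claim that they are practical.
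\end{remark}

\subsection{Related Work}

\paragraph{OT Problems}
Newton-type scaling algorithms \cite{alow17,cmtv17} reach high accuracy on explicit matrices. Their near-linear bounds are proportional to the size of the optimal potentials, which can be of order $\|C\|_\infty/\gamma$. For constant additive error, the OT cost can be estimated in truly subquadratic time \cite{br24}.

For implicit costs in dimension $d$ there are two families of bounds. The first pays a factor exponential in $d$ times the number of bits of precision. It includes low-rank Sinkhorn \cite{abrw18}, flows on grids \cite{jp26}, and the related bound $O(n/\epsilon^{d/4+\delta})$ for approximate bichromatic closest pair \cite{afm17}. These are subquadratic only when $\kappa$ is below a small absolute constant.

The second family uses range searching and takes time $n^{2-\Theta(1/d)}$. It includes exact bichromatic closest pair \cite{aesw91} and softmax attention at any temperature \cite{ghs25,hc26}, which is essentially a single Sinkhorn step. This saving disappears when $d$ grows. Exact matching of unit masses with integer costs reduces to about $n^{3/2}$ weighted nearest neighbor operations \cite{sa12}. For general masses in the plane, \cite{afp17} gives an exact algorithm with time $\wt O(n^2)$.

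Hardness in slowly growing dimension, for entries of $O(\log n)$ bits, is due to Williams \cite{w18}, Chen \cite{c20}, and Saha, Xu and Ye \cite{sxy26}. Rohatgi \cite{r19} transferred it to exact OT. Theorem~\ref{thm:lower} applies these reductions block by block in order to cover every bit length. Its deep ingredient is the encoding of \cite{sxy26}.

\paragraph{Treewidth Problems}
Linear and semidefinite programs of small treewidth can be solved in nearly linear time through sparse Cholesky factorization \cite{dly21,gs22}. Those results concern the treewidth of the constraints. The constraints of OT form a complete bipartite graph, whatever $A$ is, so they do not apply directly.

\subsection{Technique Overview}

\paragraph{Analysis}
Sinkhorn's algorithm minimizes a convex function whose nonlinear part, as a function of the update $(\alpha,\beta)$, is $\sum_{i,j}B_{i,j}e^{\alpha_i+\beta_j}$. Suppose the current matrix $B$ is partitioned into rectangles on which the reduced costs are nearly constant. On each rectangle $Q$ we introduce one variable $z_Q$ and use
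\begin{align*}
e^{\alpha_i+\beta_j}\le\tfrac12e^{2(\alpha_i-z_Q)}+\tfrac12e^{2(z_Q+\beta_j)}.
\end{align*}
This replaces the rectangle by a star, as in graph compression \cite{fm95}. The weights of the star are the true row and column sums of the rectangle. A reverse hypercontractive inequality then shows that minimizing the upper bound gains a quarter of the optimality gap, however far away the optimum is. One minimum-cost flow captures half of that gain, by a piecewise linear approximation in the spirit of \cite{hs90}. So the gap shrinks by a factor $7/8$ per iteration at every temperature. The pattern of this argument is that of iterative refinement \cite{akps19}.

\paragraph{Running time}
It remains to find the rectangles. Row sparsity reduces this to a matrix of rank $D=k+2$ with entries in $[1,W]$. Its rows are points of a convex cone, and each column cuts off a cap of the cone. Up to a factor $(\log n)^{O(D)}$, there are only $\sqrt n$ essentially different caps of relative volume $n^{-1/2}$. This is a form of the cap covering principle \cite{bl88}, used algorithmically in \cite{afm17}.

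We cluster the columns by their caps. A row outside a cap is nearly constant on that cluster. A row that lies in the caps of few columns lists these entries one by one. The remaining rows are covered by few caps, and we recurse inside each of them. The same alternative drives the disjointness protocol of Babai, Frankl and Simon \cite{bfs86}. Each level divides a volume by $\sqrt n$, and the volume can fall by at most $W^D$ in total. So the depth is at most $2D\log W/\log n$, which can be constant even when $D$ grows.

\medskip\noindent{\bf Roadmap.}
Section~\ref{sec:pre} contains definitions and tools. Section~\ref{sec:analysis} analyzes the scaling algorithm, given the rectangles. Section~\ref{sec:time} constructs them and proves Theorems~\ref{thm:main} and~\ref{thm:linear}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminary}\label{sec:pre}

We write $\log$ for the logarithm in base two and $t_+=\max\{t,0\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of a matrix are entrywise. We put $\Lambda:=\|C\|_\infty$ and $\Gamma:=\Lambda/\gamma$.

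\subsection{Problem Formulation}

Let $r,c\in\R^n$ be probability vectors. The set of transport plans is
\begin{align*}
\mathcal U_{r,c}:=\{X\in\R_+^{n\times n}:X\mathbf 1_n=r,\ X^\top\mathbf 1_n=c\},
\end{align*}
and $\OPT:=\min_{X\in\mathcal U_{r,c}}\ip CX$. Rows with $r_i=0$ and columns with $c_j=0$ are ignored throughout. The input $A$ and all output plans are lists of nonzero entries.

\begin{assumption}\label{ass}
The entries of $r$ and $c$ are multiples of $1/M$ for an integer $M$. The numbers $M$, $\Lambda$, $1/\gamma$, $1/\epsilon$ and $1/\epsilon_0$ are at most $n^{a_0}$ for a constant $a_0$, on which hidden constants may depend. Real arithmetic, $\exp$, $\ln$, and rounding of polynomially bounded numbers take unit time.
\end{assumption}

We may assume that $\epsilon_0\le1$ and that $n$ exceeds a large constant.

\begin{definition}[Scaling problem]\label{def:scaling}
For $u,v\in\R^n$ let
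\begin{align*}
B(u,v)_{i,j}:=e^{u_i+v_j-C_{i,j}/\gamma},\qquad\psi(u,v):=\|B(u,v)\|_1-\ip ur-\ip vc,
\end{align*}
and let $\wt\psi:=\psi-\min\psi$. The scaling problem is to find $(u,v)$ with $\wt\psi(u,v)\le\epsilon_0$.
\end{definition}

Let $H(X):=\sum_{i,j}X_{i,j}\ln(1/X_{i,j})$, and let $X_\gamma$ minimize $\ip CX-\gamma H(X)$ over $\mathcal U_{r,c}$. It is standard that $\psi$ attains its minimum and that $B(u,v)=X_\gamma$ at every minimizer \cite{c13}. Since $X_\gamma$ has marginals $r$ and $c$, for $B=B(u,v)$ we get
\begin{align}
\min\psi&=1+H(X_\gamma)-\ip C{X_\gamma}/\gamma,\label{eq:min}\\
\wt\psi(u,v)&=\sum_{i,j}\Big((X_\gamma)_{i,j}\ln\frac{(X_\gamma)_{i,j}}{B_{i,j}}-(X_\gamma)_{i,j}+B_{i,j}\Big).\label{eq:kl}
\end{align}

\subsection{Inequalities}

A small gap means that $B$ is close to the entropic plan.

\begin{lemma}\label{lem:close}
Let $g=\wt\psi(u,v)$ and $B=B(u,v)$. Then $\|B-X_\gamma\|_1\le2\sqrt g+g$, and hence $\|B\|_1\le(1+\sqrt g)^2$.
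\end{lemma}
\begin{proof}
Apply $\ln t\ge2(1-t^{-1/2})$ in Eq.~\eqref{eq:kl}. This gives $\|\sqrt B-\sqrt{X_\gamma}\|_2^2\le g$, with entrywise roots and norm. Hence $\|\sqrt B+\sqrt{X_\gamma}\|_2\le2+\sqrt g$. Cauchy--Schwarz finishes the proof.
\end{proof}

The next lemma is a simple instance of reverse hypercontractivity; see \cite{mos13} for the general theory.

\begin{lemma}\label{lem:reverse}
Let $P$ be a distribution on $I\times J$ with marginals $p,q$, such that $|P_{i,j}-p_iq_j|\le p_iq_j/4$. For all positive $f\in\R^I$ and $g\in\R^J$,
\begin{align*}
\E_P[f_ig_j]\ge\big(\E_p\sqrt f\cdot\E_q\sqrt g\big)^2.
\end{align*}
\end{lemma}
\begin{proof}
Scale so that $\E_pf=\E_qg=1$. Put $x=\frac12\E_p|f-1|$ and $y=\frac12\E_q|g-1|$. The matrix $P-pq^\top$ has zero row and column sums, so
\begin{align*}
\E_P[f_ig_j]=1+\sum_{i,j}(P_{i,j}-p_iq_j)(f_i-1)(g_j-1)\ge1-xy.
\end{align*}
By Cauchy--Schwarz, $4x^2\le\E_p(\sqrt f-1)^2\cdot\E_p(\sqrt f+1)^2=4-4(\E_p\sqrt f)^2$, and likewise for $y$. So the right side of the claim is at most $(1-x^2)(1-y^2)\le1-\max\{x,y\}^2\le1-xy$.
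\end{proof}

\subsection{Treewidth preliminaries}

\begin{definition}[Treewidth, as in \cite{sz23}]
Join two columns of $A$ when some row is nonzero in both. The treewidth of $A$ is the treewidth of this graph.
\end{definition}

The support of a row is a clique, and so it has at most $\tau+1$ elements. We use no other property of treewidth, and we make no assumption on the sparsity of the columns.

\begin{definition}
A \emph{rectangle} is a set $I\times J\subseteq[n]\times[n]$. Its \emph{size} is $|I|+|J|$. The size of a partition into rectangles is the sum of their sizes. The partition has \emph{rank $k$} if each rectangle comes with vectors $f_i,g_j\in\R^k$ such that $C_{i,j}=\ip{f_i}{g_j}$ on it.
\end{definition}

\begin{lemma}\label{lem:blocks}
Let every row of $A$ have at most $k\le\log n$ nonzero entries. A partition of rank $k$ for $C=AA^\top$ can be computed in time $n(\log n)^{O(k)}$. The coordinates of its vectors are entries of $A$ or zero.
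\end{lemma}
\begin{proof}
Store exactly $k$ entries per row, padding with zeros in new columns. Sort them by column number. After renumbering, these numbers have $O(\log n)$ bits. The entry $C_{i,j}$ is computed by merging two sorted lists, with at most $2k$ three-way comparisons. We run all merges together, keeping rectangles on which all outcomes so far agree.

On such a rectangle, the next comparison is between a key determined by $i$ and a key determined by $j$. Group the pairs with equal keys by the key. Group the other pairs by the longest common binary prefix and by which key is smaller. Each group is a rectangle, and each index lies in $O(\log n)$ groups. After $2k$ rounds the size is $n(\log n)^{O(k)}$. On a final rectangle the same list positions are matched for all pairs, which gives the vectors $f_i$ and $g_j$.
\end{proof}

\subsection{Algorithmic tools}

\begin{lemma}[\cite{ckl22,bck23}]\label{lem:flow}
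Consider a feasible flow network with $m\le n^{O(1)}$ arcs, whose supplies, costs and capacities are integers of magnitude $n^{O(1)}$. In deterministic time $mn^{o(1)}$ one can compute an integral minimum-cost flow and a minimizer $\pi$ of the dual function
\begin{align*}
\sum_{a=(x,y)}\math{}\mathrm{cap}_a\cdot(\pi_x-\pi_y-\mathrm{cost}_a)_+-\sum_x\mathrm{supply}_x\cdot\pi_x.
\end{align*}
\end{lemma}
The minimizer is the negated vector of shortest-path distances in the residual graph from an added root. These distances can be read off one more minimum-cost flow, which sends a unit from the root to every vertex.

\begin{lemma}[Barycentric spanners \cite{ak08}]\label{lem:spanner}
Given $m$ vectors that span $\R^D$, one can find in time $mD^{O(1)}$ a basis among them in which all $m$ vectors have coordinates in $[-2,2]$.
\end{lemma}

\begin{lemma}[$\varepsilon$-nets for halfspaces, see \cite{cm96}]\label{lem:net}
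Fix $t\ge2$. Given $m$ affine functions on $\R^3$, one can select $O(t\log t)$ of them in deterministic time $O_t(m)$ with the following property. At any point where all selected functions are nonnegative, at most $m/(4t)$ of the given functions are negative.
\end{lemma}

\section{Scaling Algorithm Analysis}\label{sec:analysis}

Section~\ref{sec:def} defines flat partitions, and Section~\ref{sec:bounded} keeps the potentials bounded. Section~\ref{sec:network} compares $\psi$ with a function on a small network, which Section~\ref{sec:step} optimizes. Section~\ref{sec:iter} bounds the number of iterations of Algorithm~\ref{alg}.

\begin{algorithm}[!ht]
\caption{Scaling by flows}\label{alg}
\begin{algorithmic}[1]
\Procedure{Scale}{$C,r,c,\gamma,\epsilon_0$}\Comment{Theorem~\ref{thm:scale}}
\State $u\gets0$, $v\gets-(\Gamma+L)\mathbf 1_n$
\For{$8L$ iterations}
\State Compute a flat partition for $(u,v)$\Comment{Section~\ref{sec:time}}
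\State Compute an update $(\alpha,\beta)$ from a minimum-cost flow\Comment{Lemma~\ref{lem:step}}
\State $(u,v)\gets\textsc{Clip}(u+\alpha,v+\beta)$\Comment{Lemma~\ref{lem:clip}}
\EndFor
\State\Return $(u,v)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Definitions}\label{sec:def}

We set
\begin{align*}
L:=\lceil a_1\ln n\rceil,\qquad\eta:=\frac1{50L},\qquad g_0:=2\Gamma+L,\qquad\nu:=n^3(\Gamma+L)^2e^{-L}.
\end{align*}
The constant $a_1$ is chosen so large that $9\nu\le\min\{\epsilon_0,1/M\}$. For potentials $(u,v)$ we write
\begin{align*}
s_{i,j}:=C_{i,j}/\gamma-u_i-v_j,\qquad S_{i,j}:=1+L+s_{i,j}.
\end{align*}
Thus $B(u,v)_{i,j}=e^{-s_{i,j}}$.

\begin{definition}
The pair $(u,v)$ is \emph{bounded} if $-2(\Gamma+L)\le u_i\le0$, $|v_j|\le\Gamma+L$ and $s_{i,j}\ge-L$ for all $i,j$. In that case $1\le S_{i,j}\le1+4(\Gamma+L)$.
\end{definition}

\begin{definition}
A rectangle is \emph{$\eta'$-flat} for a positive matrix if its largest entry is at most $1+\eta'$ times its smallest. A \emph{flat partition} for a bounded pair $(u,v)$ is a partition of $[n]\times[n]$ into rectangles that are $\eta$-flat for $S$.
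\end{definition}

\subsection{Bounded potentials}\label{sec:bounded}

\begin{lemma}\label{lem:clip}
If $\wt\psi(u,v)\le g_0+1$, then in time $O(n)$ one can compute a bounded pair $\textsc{Clip}(u,v)$ at which $\psi$ is no larger. In particular, $\psi$ has a bounded minimizer.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:close}, all entries of $B(u,v)$ are at most $e^L$, so $s\ge-L$. Shift $u$ and $v$ in opposite directions until $\max_iu_i=0$. The row attaining this maximum shows that $v_j\le\Gamma+L$ for all $j$.

Raise each $v_j<-(\Gamma+L)$ to that value. Then raise each $u_i<-2(\Gamma+L)$ to that value. During these moves the entries of the affected column or row stay at most $e^{-L}$. The partial derivative of $\psi$ is therefore at most $ne^{-L}-1/M\le0$.
\end{proof}

\subsection{An upper bound for the potential function}\label{sec:network}

Fix a bounded pair $(u,v)$, its matrix $B$, and a flat partition. Define
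\begin{align*}
F(\alpha,\beta):=\sum_{i,j}B_{i,j}e^{\alpha_i+\beta_j}-\ip\alpha r-\ip\beta c.
\end{align*}
This equals $\psi(u+\alpha,v+\beta)$ up to a constant. By Lemma~\ref{lem:clip}, $F$ has a minimizer $(\alpha^*,\beta^*)$ with entries of magnitude at most $2(\Gamma+L)$. Let $F^*$ be the minimum.

Pick one entry $s_Q$ of $s$ in each rectangle $Q$. If $s_Q\le3L$, we call $Q$ \emph{near}. Then $s$ varies on $Q$ by at most $\eta(1+4L)\le1/10$. Otherwise $Q$ is \emph{far}. Then $|s_{i,j}-s_Q|\le2\eta s_Q$ on $Q$. So $\ell_Q:=2s_Q/3$ satisfies
\begin{align}\label{eq:far}
2L\le\ell_Q\le s_{i,j}\le2\ell_Q\qquad\text{for all }(i,j)\in Q.
\end{align}
Let $\bar B$ equal $B$ on near rectangles and $e^{-\ell_Q}$ on each far rectangle $Q$. Thus $\bar B\ge B$.

\begin{definition}[Network function]\label{def:network}
The network has a vertex for every row, column and rectangle. For $Q=I\times J$ it has arcs $(i,Q)$ for $i\in I$ and $(Q,j)$ for $j\in J$. Their weights $\omega_a$ are half the corresponding row or column sums of $\bar B$ inside $Q$. For $\pi=(\alpha,\beta,z)$, their tensions are $t_a=\alpha_i-z_Q$ and $t_a=z_Q+\beta_j$ respectively. We put
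\begin{align*}
G(\pi):=\sum_a\omega_ae^{2t_a}-\ip\alpha r-\ip\beta c.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:compare}
We have $F(\alpha,\beta)\le G(\alpha,\beta,z)$ everywhere, and $G(0)\le F(0)+n^2e^{-L}$. Moreover, there is a point $\pi^\circ=(\alpha^*/4,\beta^*/4,z)$ whose tensions satisfy $|t_a^\circ|\le\Gamma+L$ and
\begin{align}\label{eq:witness}
\sum_a\omega_ae^{2t_a^\circ}\le\tfrac34\|B\|_1+\tfrac14+n^2e^{-L}.
\end{align}
Hence $G(\pi^\circ)\le\frac34F(0)+\frac14F^*+n^2e^{-L}$.
\end{lemma}
\begin{proof}
The first claim follows from $B\le\bar B$ and $e^{\alpha_i+\beta_j}\le\frac12e^{2(\alpha_i-z_Q)}+\frac12e^{2(z_Q+\beta_j)}$. The second follows from Eq.~\eqref{eq:far}.

Fix $Q$. Let $m_Q$ be the sum of $\bar B$ over $Q$, and let $P=\bar B/m_Q$ on $Q$, with marginals $p,q$. Put $U=\E_pe^{\alpha_i^*/2}$, $U'=\E_qe^{\beta_j^*/2}$ and $z_Q=\frac14\ln(U/U')$. Then $|z_Q|\le(\Gamma+L)/2$, which gives the bound on the tensions. The arcs of $Q$ contribute $m_Q\sqrt{UU'}$ to the left side of Eq.~\eqref{eq:witness}.

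Suppose that $Q$ is near. With sums over $(i',j')\in Q$,
\begin{align*}
\frac{P_{i,j}}{p_iq_j}=\frac{\sum B_{i,j}B_{i',j'}}{\sum B_{i,j'}B_{i',j}}\in[e^{-1/5},e^{1/5}]\subset[\tfrac34,\tfrac54].
\end{align*}
Therefore
\begin{align*}
m_Q\sqrt{UU'}\le m_Q\big(\E_Pe^{\alpha_i^*+\beta_j^*}\big)^{1/4}\le\tfrac34\sum_QB_{i,j}+\tfrac14\sum_Q(X_\gamma)_{i,j},
\end{align*}
where the first step is Lemma~\ref{lem:reverse}, and the second uses $x^{1/4}\le\frac34+\frac x4$ and $B_{i,j}e^{\alpha_i^*+\beta_j^*}=(X_\gamma)_{i,j}$.

Suppose that $Q$ is far. The entries of $X_\gamma$ are at most $1$, so $\alpha_i^*+\beta_j^*\le s_{i,j}\le2\ell_Q$ on all of $Q$. Hence $UU'\le e^{\ell_Q}$. The contribution is at most $|I||J|e^{-\ell_Q/2}\le|I||J|e^{-L}$.

Summing over $Q$ proves Eq.~\eqref{eq:witness}. The last claim follows because $F(0)=\|B\|_1$ and $F^*=1-\ip{\alpha^*}r-\ip{\beta^*}c$.
\end{proof}

\subsection{One iteration}\label{sec:step}

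\begin{lemma}\label{lem:step}
Let $(u,v)$ be bounded with $\wt\psi(u,v)\le g_0+1$. Given a flat partition of rank $k\ge1$ and size $m$, one can compute in time $mn^{o(1)}(\log n)^{O(k)}$ an update with
\begin{align*}
\wt\psi(u+\alpha,v+\beta)\le\tfrac78\,\wt\psi(u,v)+\nu.
\end{align*}
\end{lemma}
\begin{proof}
Choose powers of two $\zeta\in[e^{-L}/2,e^{-L}]$ and $\Delta\in[\Gamma+L,2(\Gamma+L)]$.

\medskip\noindent{\bf Weights.}
The weights of a far rectangle are explicit. On a near rectangle, replace $e^{-(s_{i,j}-s_Q)}$ by its Taylor polynomial of degree $L$. Since $|s_{i,j}-s_Q|\le1/10$, the relative error is at most $\zeta/4$. The argument is an inner product in $\R^{k+2}$. So the polynomial expands into at most $(L+1)^{k+2}$ products of a function of $i$ and a function of $j$. All its row and column sums then take time $m(\log n)^{O(k)}$. After multiplying by $1+\zeta/2$ we have numbers $\omega_a'$ with $\omega_a\le\omega_a'\le(1+\zeta)\omega_a$.

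\medskip\noindent{\bf A piecewise linear majorant.}
Let $\phi_a(t)=\omega_a'e^{2t}$. Let $h_a$ interpolate $\phi_a$ linearly between the $O(L)$ breakpoints $0,\pm\zeta,\pm2\zeta,\pm4\zeta,\dots,\pm\Delta$. Extend $h_a$ by a constant on the left and by $+\infty$ on the right. Then $h_a$ is convex and $h_a\ge\phi_a$. For $|t|\le\Delta$ we claim that
\begin{align}\label{eq:half}
h_a(t/2)\le\tfrac12\phi_a(0)+\tfrac12\phi_a(t)+5\zeta\omega_a'.
\end{align}
If $|t|\ge\zeta$, then $t/2$ is enclosed by two consecutive breakpoints that lie between $0$ and $t$. At both, $\phi_a$ is below its chord from $0$ to $t$, which gives the claim. If $|t|<\zeta$, use $\phi_a(\zeta)-\phi_a(-\zeta)\le5\zeta\omega_a'$.

Write $h_a(t)=\phi_a(-\Delta)+\sum_x\mu_{a,x}(t-x)_+$, where $x$ ranges over the breakpoints, $\mu_{a,x}\ge0$ and $\mu_{a,\Delta}=\infty$. Round each $\mu_{a,x}<2$ up to a multiple of $\zeta$. Let $\wt G$ be $G$ with each term $\omega_ae^{2t_a}$ replaced by the resulting function of $t_a$. Then $\wt G\ge G$ everywhere.

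At $\pi^\circ/2$ the rounding costs $O(n^2L\Delta\zeta)$, because $m\le2n^2$. Also $\sum_a\omega_a$ and $\sum_a\omega_ae^{2t_a^\circ}$ are $O(\Gamma+L)$, by Lemma~\ref{lem:close} and Eq.~\eqref{eq:witness}. Hence
\begin{align}\label{eq:progress}
\wt G(\pi^\circ/2)\le\tfrac12G(0)+\tfrac12G(\pi^\circ)+\nu/2\le\tfrac78F(0)+\tfrac18F^*+\nu,
\end{align}
where the first step uses Eq.~\eqref{eq:half} and the second uses Lemma~\ref{lem:compare}.

\medskip\noindent{\bf Minimization.}
Up to a constant, $\wt G$ is the dual function of a flow problem. The vertex potentials are $\alpha_i$, $z_Q$ and $-\beta_j$. The supplies are $r_i$, $0$ and $-c_j$. Each pair $(a,x)$ is an arc of cost $x$ and capacity $\mu_{a,x}$.

Lower all capacities above $2$ to $2$. This can only decrease the dual function. The network is acyclic with total supply $1$, so no lowered arc is saturated. By complementary slackness, the terms of these arcs vanish at any minimizer of the new dual function. That point therefore also minimizes $\wt G$.

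Scale supplies and capacities by $M/\zeta$, and costs by $1/\zeta$. Lemma~\ref{lem:flow} now returns a minimizer $(\alpha,\beta,z)$. Since $F\le G\le\wt G$, Eq.~\eqref{eq:progress} gives $F(\alpha,\beta)-F^*\le\frac78(F(0)-F^*)+\nu$.
\end{proof}

\subsection{Iteration complexity bound}\label{sec:iter}

\begin{theorem}\label{thm:scale}
Let $C$ be any cost matrix satisfying Assumption~\ref{ass}. Suppose that for every bounded pair, a flat partition of rank $k\ge1$ can be computed in time $\mathcal T\ge n$. Then Algorithm~\ref{alg} returns a bounded solution of the scaling problem after $O(\log n)$ iterations, in time $\mathcal Tn^{o(1)}(\log n)^{O(k)}$.
\end{theorem}
\begin{proof}
The initial pair is bounded and has $\psi\le1+\Gamma+L$. By Eq.~\eqref{eq:min}, $\min\psi\ge1-\Gamma$. So the initial gap is at most $g_0$. By Lemmas~\ref{lem:step} and~\ref{lem:clip} and induction, the gap after $t$ iterations is at most $(7/8)^tg_0+8\nu\le g_0+1$. For $t=8L$ it is at most $e^{-L}g_0+8\nu\le9\nu\le\epsilon_0$.
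\end{proof}

\section{Running Time with Small Treewidth}\label{sec:time}

Sections~\ref{sec:packing} and~\ref{sec:partition} partition a positive matrix of low rank into flat rectangles. Section~\ref{sec:integer} applies this to $S$ and removes the dependence on the temperature for integer costs. Section~\ref{sec:round} rounds a scaling to a plan. Sections~\ref{sec:mainproof} and~\ref{sec:linear} prove Theorems~\ref{thm:main} and~\ref{thm:linear}.

\subsection{A packing bound}\label{sec:packing}

In this subsection and the next, $I$ and $J$ are index sets with at most $n$ elements each, and $m=|I|+|J|$. We are given vectors $x_i$ $(i\in I)$, $y_j$ $(j\in J)$ and $y_0$ in $\R^D$ such that
\begin{align}\label{eq:setting}
\ip{x_i}{y_0}=1,\qquad1\le\ip{x_i}{y_j}\le W.
\end{align}
We assume $D\le\log n+2$ and $2\le W\le n^{O(1)}$. We may assume that the $x_i$ span $\R^D$, since projecting onto their span only lowers $D$.

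Call $z\in\R^D$ \emph{positive} if $\ip{x_i}z>0$ for all $i\in I$. For such $z$, let $x_i^z:=x_i/\ip{x_i}z$ and define
\begin{align*}
\|h\|_z:=\max_{i\in I}|\ip{x_i^z}h|,\qquad V(z):=\max_{i_1,\dots,i_D\in I}|\det(x_{i_1}^z,\dots,x_{i_D}^z)|.
\end{align*}
For positive $z,z'$ the definition gives
\begin{align}\label{eq:volume}
V(z')\ge\|z'\|_z^{-D}\,V(z),\qquad V(tz)=t^{-D}V(z)\quad(t>0).
\end{align}

Both quantities are easy to estimate. Apply Lemma~\ref{lem:spanner} to the vectors $x_i^z$ and call the basis $b_1,\dots,b_D$. Put $|h|_z:=2\sum_l|\ip{b_l}h|$ and $\wt V(z):=|\det(b_1,\dots,b_D)|$. Then
\begin{align}\label{eq:estimate}
\|h\|_z\le|h|_z\le2D\|h\|_z,\qquad\wt V(z)\le V(z)\le(2D)^D\wt V(z).
\end{align}

\begin{lemma}\label{lem:packing}
Let $w$ be positive. Suppose that $z_1,\dots,z_N$ satisfy $\ip{x_i}{z_a}\ge\ip{x_i}w$ for all $i$, and $V(z_a)\ge V(w)/R$. Suppose also that $\|z_{a'}-z_a\|_{z_a}>\rho$ whenever $a<a'$. Then
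\begin{align*}
N\le R\,(4D)^D(1+8D^2/\rho)^D.
\end{align*}
\end{lemma}
\begin{proof}
For positive $z$, let $e_1^z,\dots,e_D^z$ be vectors among the $x_i^z$ that attain $V(z)$. By Cramer's rule, every $x_i^z$ has coordinates in $[-1,1]$ in this basis. Let
\begin{align*}
P_z:=\Big\{\sum_l\lambda_le_l^z:\lambda\in[1,2]^D\Big\},\qquad\Pi:=\Big\{\sum_l\lambda_le_l^w:\lambda\in[-1,1]^D\Big\}.
\end{align*}
Each $x_i^{z_a}$ equals $x_i^w$ times a factor in $(0,1]$, so it lies in $\Pi$. Hence $P_{z_a}\subseteq2D\,\Pi$. The volume of $P_{z_a}$ is at least $V(w)/R$, and that of $2D\,\Pi$ is $(4D)^DV(w)$. So some point $\xi$ lies in at least $N/(R(4D)^D)$ of the sets $P_{z_a}$.

Suppose that $\xi\in P_z\cap P_{z'}$. The numbers $\ip{e_l^z}{z'}$ are positive, so
\begin{align*}
\|z'\|_z\le\sum_l\ip{e_l^z}{z'}\le\ip\xi{z'}\le2D,
\end{align*}
where the second step uses $\xi\in P_z$ and the third uses $\xi\in P_{z'}$. By symmetry $\|z\|_{z'}\le2D$, and thus $\|h\|_{z'}\le2D\|h\|_z$ for all $h$.

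Fix one $z$ among the $z_a$ with $\xi\in P_z$. In the norm $\|\cdot\|_z$, all $z_a$ with $\xi\in P_{z_a}$ lie in a ball of radius $2D$ and are $\rho/(2D)$-separated. By comparing volumes, there are at most $(1+8D^2/\rho)^D$ of them.
\end{proof}

\subsection{Implicit form of a positive low-rank matrix}\label{sec:partition}

Fix $\rho$ with $(\log n)^{-O(1)}\le\rho\le1/10$. Let $w$ be a nonnegative combination of $y_0$ and the $y_j$, with coefficient sum $\mu>0$. By Eq.~\eqref{eq:setting},
\begin{align}\label{eq:mu}
\mu\le\ip{x_i}w\le\mu W\qquad\text{for all }i\in I.
\end{align}

\begin{lemma}\label{lem:cluster}
In time $m\sqrt n(\log n)^{O(D)}$ one can partition $J$ into at most $\sqrt n(\log n)^{O(D)}$ clusters. Each cluster has a level $\lambda>0$ and a center $z=w+\lambda y_{j_0}$ with $j_0\in J$, such that
\begin{align*}
\|w+\lambda y_j-z\|_z\le\rho\quad\text{for all its members }j,\qquad V(\rho z)\le V(w)/\sqrt n.
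\end{align*}
\end{lemma}
\begin{proof}
Put $R=\sqrt n(2D/\rho)^D$. Initially all columns are active. Process the levels $\lambda=2^l\mu/W$ for $l=0,1,2,\dots$.

At each level, group the active columns greedily. Take an ungrouped column $j_0$ and set $z=w+\lambda y_{j_0}$. Its group consists of all ungrouped active $j$ with $|w+\lambda y_j-z|_z\le\rho$. If $\wt V(z)\le\wt V(w)/R$, the group becomes a cluster and its columns become inactive. Both stated properties then follow from Eqs.~\eqref{eq:volume} and~\eqref{eq:estimate}. Otherwise the columns of the group stay active for the next level.

Once $\lambda\ge2DR\mu W$, Eq.~\eqref{eq:mu} gives $\|w\|_z\le1/(2DR)$. Then $\wt V(z)\le(2DR)^{-D}V(w)\le\wt V(w)/R$, and no column stays active. So the number of levels is $(\log n)^{O(1)}$.

We claim that every center $z'$ has $V(z')\ge V(w)/((8D)^DR)$. At the first level this follows from $\|z'\|_w\le2$ and Eq.~\eqref{eq:volume}. At a later level, $z'=w+2\lambda y_j$, where $j$ was in a group at level $\lambda$ whose center $z$ failed the test. So $V(z)>V(w)/((2D)^DR)$ and $\|z'\|_z\le2(1+\rho)\le4$. The claim again follows from Eq.~\eqref{eq:volume}.

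Within one level, a later center $z'$ and an earlier center $z$ satisfy $\|z'-z\|_z>\rho/(2D)$. By Lemma~\ref{lem:packing}, the level has at most $\sqrt n(D/\rho)^{O(D)}$ centers. Each center takes time $mD^{O(1)}$.
\end{proof}

\begin{theorem}\label{thm:partition}
In the setting of Eq.~\eqref{eq:setting}, let $\kappa'=D\log W/\log n$ and $\theta=1/(4\kappa'+2)$. One can partition $I\times J$ into rectangles that are $10\rho$-flat for the matrix $\ip{x_i}{y_j}$, in time $mn^{1-\theta}(\log n)^{O(D)}$.
\end{theorem}
\begin{proof}
We use a recursion whose nodes are pairs $(I',w)$. Here $\emptyset\ne I'\subseteq I$, the vector $w$ is a combination as above, and $\ip{x_i}w\le1$ for all $i\in I'$. The root is $(I,y_0)$. The norms and $V$ always refer to the full set $I$.

At a node, cluster all of $J$ by Lemma~\ref{lem:cluster}. A row $i\in I'$ is \emph{close} to a cluster with center $z$ if $\ip{x_i}z\le1/\rho$. Put $\delta=n^{-\theta}\ln n$. The row is \emph{light} if the clusters close to it contain at most $\delta|J|$ columns in total. Otherwise it is \emph{heavy}.

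\medskip\noindent{\bf Light rows.}
For each light row $i$ and each column $j$ in a cluster close to $i$, output the rectangle $\{i\}\times\{j\}$. Now consider a cluster that is not close to $i$, and put $Z=\ip{x_i}z>1/\rho$. Its members satisfy
\begin{align*}
\lambda\ip{x_i}{y_j}=\ip{x_i}{w+\lambda y_j}-\ip{x_i}w\in[(1-2\rho)Z,\ (1+\rho)Z].
\end{align*}
In particular $Z/\lambda\in[1/2,2W]$. Group these light rows by $\lfloor\log_{1+\rho}Z\rfloor$, and output the product of each group with the cluster. There are $(\log n)^{O(1)}$ groups. Each product is $10\rho$-flat, because $(1+\rho)^2/(1-2\rho)\le1+10\rho$.

\medskip\noindent{\bf Heavy rows.}
A heavy row is close to the cluster of a uniformly random column with probability more than $\delta$. So for any nonempty set of heavy rows, some cluster is close to more than a $\delta$ fraction of them. Repeatedly pick such a cluster and remove these rows. After $\lceil n^\theta\rceil$ picks fewer than $ne^{-\delta n^\theta}=1$ rows remain. For each picked cluster, recurse on its removed rows with the vector $\rho z$. This is a valid node by the definition of closeness.

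\medskip\noindent{\bf Depth.}
A node at depth $h$ has $V(w)\le n^{-h/2}V(y_0)$, by Lemma~\ref{lem:cluster}. Since $I'$ is nonempty, Eq.~\eqref{eq:mu} gives $\mu\le1$, and then $\|w\|_{y_0}\le W$. So $V(w)\ge W^{-D}V(y_0)$ by Eq.~\eqref{eq:volume}. Hence $h\le2\kappa'$. Every row is therefore light at exactly one node, and the output is a partition of $I\times J$.

\medskip\noindent{\bf Time.}
There are at most $2(2n^\theta)^{2\kappa'}$ nodes, and $\kappa'=O(D)$. Apart from single entries, each node takes time $m\sqrt n(\log n)^{O(D)}$. Note that $2\kappa'\theta+1/2=1-\theta$. The single entries number at most $\delta|I||J|\le mn^{1-\theta}\ln n$.
\end{proof}

\subsection{Flat partitions for real and integer costs}\label{sec:integer}

Rectangles with a short nonnegative factorization are easy to handle.

\begin{lemma}\label{lem:nonneg}
Let $(u,v)$ be bounded. Suppose that on a rectangle of size $m$ we are given a representation $S_{i,j}=\sum_{l=1}^4f_l(i)g_l(j)$ with all factors in $[0,U]$, where $1\le U\le n^{O(1)}$. Then it can be partitioned into $\eta$-flat rectangles in time $m(\log n)^{O(1)}$. The same holds if $S$ is \emph{additive} on the rectangle, that is, a function of $i$ plus a function of $j$.
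\end{lemma}
\begin{proof}
Add $\eta/(100U)$ to every factor. This raises $S_{i,j}\ge1$ by at most $\eta/8$. Group the rows by the four values $\lfloor\log_{1+\eta/4}f_l(i)\rfloor$ of the new factors, and the columns likewise. Each side has $(\log n)^{O(1)}$ groups. On a product of two groups, $S$ varies by a factor of at most $(1+\eta/4)^2(1+\eta/8)\le1+\eta$.

In the additive case, fix a column $j_0$ and let $i_0$ minimize $S_{i,j_0}$. Then $S_{i,j}=(S_{i,j_0}-S_{i_0,j_0})+S_{i_0,j}$, and both terms are nonnegative.
\end{proof}

\begin{lemma}\label{lem:flat}
In the setting of Theorem~\ref{thm:main}, a flat partition of rank $k$ for any bounded pair can be computed in time $T(\Gamma)$. If $A$ is an integer matrix, it can be computed in time $T(\Lambda)$.
\end{lemma}
\begin{proof}
If $k>\log n$, the partition into single entries meets the bound. Otherwise apply Lemma~\ref{lem:blocks}. On each of its rectangles, $S_{i,j}=\ip{x_i}{y_j}$ for
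\begin{align*}
x_i=(f_i/\gamma,\ 1,\ u_i),\qquad y_j=(g_j,\ 1+L-v_j,\ -1).
\end{align*}
Eq.~\eqref{eq:setting} holds with $y_0=(0,1,0)$, $D=k+2$ and $W=1+4(\Gamma+L)$. Apply Theorem~\ref{thm:partition} with $\rho=\eta/10$ and sum over the rectangles. A polylogarithmic factor in $W$ changes $\kappa'$ and $\theta$ by $O(k\log\log n/\log n)$, which the factor $(\log n)^{O(k)}$ absorbs. This gives time $T(\Gamma)$.

Now let $A$ be integral. If $\gamma\ge1$, then $\Gamma\le\Lambda$ and we are done. Otherwise put $\sigma_{i,j}:=\gamma(S_{i,j}-1)\in[0,4(\Lambda+L)]$. Apply the same construction to the matrix $1+\sigma$, with $\rho=\eta/90$. This takes time $T(\Lambda)$. Inspect one entry of $\sigma$ in each resulting rectangle.

If this entry is at least $1/4$, then $\min\sigma\ge1/8$ on the rectangle. So
\begin{align*}
\max\sigma-\min\sigma\le\tfrac\eta9(1+\min\sigma)\le\eta\min\sigma,
\end{align*}
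and the rectangle is $\eta$-flat for $S=1+\sigma/\gamma$.

Otherwise $0\le\sigma<1/2$ on the rectangle. For its rows $i,i'$ and columns $j,j'$, the number
\begin{align*}
\sigma_{i,j}-\sigma_{i,j'}-\sigma_{i',j}+\sigma_{i',j'}=C_{i,j}-C_{i,j'}-C_{i',j}+C_{i',j'}
\end{align*}
is an integer in $(-1,1)$, so it is zero. Hence $S$ is additive there, and Lemma~\ref{lem:nonneg} applies.
\end{proof}

\subsection{Rounding algorithm}\label{sec:round}

\begin{lemma}\label{lem:round}
Let $(u,v)$ be bounded with $\wt\psi(u,v)\le1$, and let a flat partition of size $m$ be given. In time $mn^{o(1)}$ one can compute $\widehat X\in\mathcal U_{r,c}$, with entries that are multiples of $1/M$, such that $\ip C{\widehat X}\le\OPT+18\gamma L$.
\end{lemma}
\begin{proof}
Use the network of Definition~\ref{def:network}, with supplies $Mr_i$ and $-Mc_j$ and capacities $M$. Let $S_Q$ be one entry of $S$ in $Q$. Give the arcs into $Q$ cost $\lceil S_Q\rceil$ and all other arcs cost zero. Compute an integral minimum-cost flow. At each $Q$, pair the incoming and outgoing flow greedily, and divide by $M$. This gives $\widehat X$.

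On $Q$ we have $S_{i,j}/2\le\lceil S_Q\rceil\le3S_{i,j}$. Hence $\ip S{\widehat X}\le6\ip S{X_\gamma}$. By Eq.~\eqref{eq:kl},
\begin{align*}
\ip s{X_\gamma}=\wt\psi(u,v)+H(X_\gamma)+1-\|B(u,v)\|_1\le2+2\ln n\le L.
\end{align*}
So $\ip S{\widehat X}\le18L$. The function $\ip CX-\gamma\ip SX$ is constant on $\mathcal U_{r,c}$, and $S\ge0$. The claim follows.
\end{proof}

\subsection{Running time of scaling and OT}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims on the scaling problem follow from Theorem~\ref{thm:scale} and Lemma~\ref{lem:flat}.

For a plan, solve the scaling problem with $\gamma=\epsilon/\log^2n$ and $\epsilon_0=1$, and apply Lemma~\ref{lem:round}. For large $n$ the error is at most $18\gamma L\le\epsilon$. As before, the factor $\log^2n$ in $\Gamma$ is absorbed.

If $A$ is integral, take $\epsilon=1/(2M)$. Both $\ip C{\widehat X}$ and $\OPT$ are multiples of $1/M$, the latter by integrality of flows. So they are equal.
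\end{proof}

\subsection{Almost linear cases}\label{sec:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Theorem~\ref{thm:scale}, it suffices to construct flat partitions of rank at most two.

\medskip\noindent{\bf Part 1.}
Make each nonzero entry its own rectangle. In a row with $t$ nonzeros, split the zero positions into $O((t+1)\log n)$ dyadic intervals. For each dyadic interval, take its product with the set of rows that use it. The total size is $O((n+\nnz(C))\log n)$. On these rectangles $C=0$, so $S$ is additive and Lemma~\ref{lem:nonneg} applies.

\medskip\noindent{\bf Part 2.}
Take a rectangle $I\times J$ from Lemma~\ref{lem:blocks} with $k=2$. On it, $S_{i,j}=y_j(p_i)$ for points $p_i=(f_i,u_i)\in\R^3$ and affine functions $y_j$ with coefficients of magnitude $n^{O(1)}$. The points lie in the interior of a cube $[-n^{O(1)},n^{O(1)}]^3$. We use Clarkson's recursive decomposition \cite{c88}.

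Fix a large constant $t$ and select functions by Lemma~\ref{lem:net}. The part of the cube where they are all nonnegative is a polytope containing every $p_i$. Triangulate it into $O(t\log t)$ tetrahedra, and assign each point to one that contains it.

Consider a tetrahedron with vertices $q_1,\dots,q_4$ and assigned rows $I'$. Let $J'$ be the set of $j$ such that $y_j$ is negative at some vertex. Then $|J'|\le|J|/t$. On $I'\times(J\setminus J')$ we have
\begin{align*}
S_{i,j}=\sum_{l=1}^4\lambda_l(i)\,y_j(q_l),
\end{align*}
where the $\lambda_l(i)$ are the barycentric coordinates of $p_i$. All factors are nonnegative, so Lemma~\ref{lem:nonneg} applies. Recurse on $I'\times J'$ if it is nonempty.

The depth is at most $\log n/\log t$. At depth $h$ the row sets are disjoint, and the column sets have total size $|J|\cdot(O(\log t))^h$. For large $t$ the time is $O((|I|+|J|)n^{\delta/2})$. Summing over the rectangles of Lemma~\ref{lem:blocks} finishes the proof.
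\end{proof}

\section{Lower Bound}\label{sec:lower}

OVH states that for every $\delta>0$ there is a constant $c_0$ for which the following problem has no $O(N^{2-\delta})$-time algorithm. Given two sets of $N$ vectors in $\{0,1\}^{c_0\log N}$, decide whether a vector of the first is orthogonal to a vector of the second. Our reduction is deterministic, so the randomized form of OVH also excludes randomized algorithms.

\begin{definition}
A \emph{$(q,t,U)$-encoding of width $w_0$} consists of maps $f,g:\{0,1\}^t\to\{0,\dots,U\}^{w_0}$ and a set $\mathcal V$ of integers, with the following property. For all $x,y\in\{0,1\}^{qt}$, cut into pieces $x_l,y_l$ of $t$ bits, the sum $\sum_{l=1}^q\ip{f(x_l)}{g(y_l)}$ is at most $U$. It belongs to $\mathcal V$ if and only if $\ip xy=0$.
\end{definition}

\begin{lemma}[{\cite[Lemma 3.1]{sxy26}}]\label{lem:sxy}
There is an absolute constant $w_0$ such that, for all sufficiently large $q$ and all $t\ge1$, a $(q,t,U)$-encoding of width $w_0$ exists with $\log U=O(t\sqrt q\log q)$. The hidden constant is absolute.
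\end{lemma}

We make the encoding efficient with the Chinese remainder recursion of \cite{c20}.

\begin{lemma}\label{lem:efficient}
For fixed $q$, the encoding in Lemma~\ref{lem:sxy} can be chosen so that $f$, $g$ and membership in $\mathcal V$ are computable in time $t^{O(1)}$.
\end{lemma}
\begin{proof}
Let $t'=\max\{1,\lceil\log t\rceil\}$ and take a $(q,t',U')$-encoding. We may assume $U'\ge\max\{t,qw_0\}$. Split each piece of $t$ bits into $h=\lceil t/t'\rceil$ parts, padded with zeros. Let $p_1,\dots,p_h$ be the first primes above $U'$. They are at most $(U')^{O(1)}$. Encode each part, and combine the results coordinatewise by Chinese remaindering.

The new sum, reduced modulo $p_a$, is the old sum for the $a$-th parts. So $\ip xy=0$ exactly when all $h$ residues lie in the old set. The new bound is $U=qw_0(p_1\cdots p_h)^2$, and $(\log U)/t=O((\log U')/t')$.

Apply this step three times. The base length is $t_0\le\log\log\log t+O(1)$. At that length there are only $\exp(O_q(t_02^{t_0}))=O_q(t)$ pairs of maps. Each pair can be checked on all $4^{qt_0}$ inputs, so exhaustive search finds a base encoding in time $t^{O(1)}$.
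\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\delta<1$. Let $c_0\ge2$ be the constant of OVH for $\delta/2$, and put $n=2N+1$. Let $q$ be a large constant.

\medskip\noindent{\bf From a zero entry to OT.}
Suppose we have integer vectors $\widehat x_1,\dots,\widehat x_N$ and $\widehat y_1,\dots,\widehat y_N$ with all $\ip{\widehat x_i}{\widehat y_j}\ge0$. Let the rows of $A$ be these vectors and one zero vector. Put $M=2N-1$. Let $r$ give mass $1/M$ to each $\widehat x_i$, and let $c$ give mass $1/M$ to each $\widehat y_j$. Both give mass $(N-1)/M$ to the zero vector. Every plan moves mass at least $1/M$ from the $\widehat x_i$ to the $\widehat y_j$, and all other mass can move for free. So
\begin{align*}
\OPT=\frac1M\min_{i,j}\ip{\widehat x_i}{\widehat y_j}.
\end{align*}
A solution of the scaling problem also determines this value. If $\wt\psi(u,v)\le1$, then $\|B(u,v)\|_1\le4$ by Lemma~\ref{lem:close}. By Eq.~\eqref{eq:min}, $\gamma(\ip ur+\ip vc)=\OPT\pm O(\gamma\log n)$. For $\gamma=n^{-2}$ the error is below $1/(2M)$.

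\medskip\noindent{\bf From orthogonal vectors to a zero entry.}
If $b<q$, use the Boolean vectors themselves. They have at most $(c_0q\log n)/b$ coordinates.

Otherwise put $t=\lfloor b/q\rfloor$, so that $b/2\le qt\le b\le c_0\log N$. Cut the Boolean vectors into $h\le(4c_0\log N)/b$ blocks of $qt$ bits, padded with zeros. Encode each block by Lemma~\ref{lem:efficient}, with $U\ge2$. Then $\log U\le\xi b$ for some $\xi=O(\log q/\sqrt q)$. Choose $q$ so that $\xi\le\delta/(32c_0)$.

Let $\Sigma_a(x,y)$ be the encoded sum of block $a$. For each $z\in(\mathcal V\cap[0,U])^h$ consider
\begin{align*}
\sum_{a=1}^h(\Sigma_a(x,y)-z_a)^2.
\end{align*}
This is nonnegative, and it vanishes for some $z$ exactly when $\ip xy=0$. Expanding the squares writes it as $\ip{\widehat x}{\widehat y}$ in dimension $h(qw_0+1)^2$. The entries have magnitude at most $U^2\le2^b$. In both cases $K=4c_0(qw_0+1)^2$ suffices.

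There are at most $U^{2h}\le N^{8c_0\xi}\le N^{\delta/4}$ choices of $z$. An $O(n^{2-\delta})$-time algorithm for either problem would thus find an orthogonal pair in time $O(N^{2-\delta/2})$. This contradicts OVH.
\end{proof}

\end{document}
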